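# One Surrogate Constraint Yields the Entire Chvátal Closure of a Bounded Integer Program in Equation Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every Chvátal-Gomory cut is obtained by rounding a surrogate constraint chosen for that cut. We show that one surrogate constraint, chosen in advance, serves for all cuts. The equations of a bounded pure integer program can be replaced, in polynomial time, by a single linear combination without changing the Chvátal closure or any later Chvátal closure. Bounds and multiple choice constraints are kept as side constraints. The split closure can likewise be preserved at all points with a prescribed denominator, but not always exactly. For zero-one problems with $m$ equations, bounded column norms and polynomially many variables, multipliers of $\Theta(m^2)$ bits are sufficient and, in the worst case, necessary to preserve the Chvátal closure. As an application, we prove that separating the surrogate-knapsack cuts of Glover, Sherali and Lee is NP-complete. For a single zero-one knapsack constraint it is even NP-hard to distinguish a point that violates such a cut by nearly one from a point that survives any fixed number of rounds of split cuts. Finally, the restricted separation problem that those authors hoped to solve in polynomial time is shown to be NP-hard and to admit a fully polynomial approximation scheme.

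**Keywords:** surrogate constraints, surrogate-knapsack cuts, Chvátal closure, aggregation, split cuts, separation

## 1. Introduction

Let $X=\{x\in\mathbb R^n: Dx\le d\}$ be a nonempty polytope that describes the simple constraints of a pure integer program, such as its bounds. We compare the two relaxations

$$P\equiv\{x\in X: Ax=b\},\qquad K(w)\equiv\{x\in X: wAx=wb\}. \tag{1}$$

All data are integer, $A$ has $m$ rows, and $w\in\mathbb Z^m$ is a row vector of surrogate multipliers.

Surrogate constraints have been used in two ways. The aggregation theory of Bradley [5], Glover and Woolsey [18] and Kannan [20] finds one $w$ for which $K(w)$ and $P$ have the same integer points. The resulting linear relaxation is generally much weaker than $P$. Cutting plane theory works with the linear relaxation and chooses a new $w$ for each cut. Bodur et al. [3] study the closure obtained from all choices, and Dey and Molinaro [13] discuss the problem of selecting among them.

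Glover, Sherali and Lee [17] examined what can be obtained by rounding one fixed constraint. Let the sets $N_i$ partition the variables, let $0<a_j\le a_0$ be integers, and put

$$Q\equiv\Big\{x\ge0: \sum_j a_jx_j\le a_0,\ \ \sum_{j\in N_i}x_j\le1\ \ \forall i\Big\}. \tag{2}$$

Singleton sets $N_i$ give the ordinary zero-one case. The *surrogate-knapsack (S-K) cuts* are

$$\sum_i\sum_{j\in N_i}\lfloor u_0a_j+u_i\rfloor x_j\le\Big\lfloor u_0a_0+\sum_i u_i\Big\rfloor,\qquad u\ge0. \tag{3}$$

Remark 7 of [17] shows that the S-K cuts of a well-chosen surrogate can include a facet that no original constraint supplies. This raises the question of how much one surrogate can supply. The same paper poses a separation problem, SEP0, and leaves its polynomial solvability open.

Our main result is that, for systems of equations, one surrogate supplies everything that rounding can obtain from the whole system. For an explicit $w$ of polynomial length, $K(w)$ and $P$ have the same Chvátal closure. This holds although the dimension of $K(w)$ may exceed that of $P$ by $m-1$. It does not follow from classical aggregation: we prove that the multipliers must sometimes be much longer than those that preserve the integer points.

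The result also carries hardness from systems to single constraints. Separation over the Chvátal closure is NP-hard for general systems [14], including systems in the unit cube [10], and so is the separation of split cuts [7]. Several combinatorial classes of knapsack inequalities are also hard to separate [12]. For S-K cuts, the best exact method that we know is the pseudopolynomial algorithm of Maggiorano et al. [22]. To our knowledge, the existence of a polynomial algorithm was open.

The remainder of the paper runs as follows. Section 2 proves the main theorem, and Section 3 treats split cuts. Section 4 determines how long the multipliers must be. Section 5 establishes the hardness of separation for one knapsack constraint, and Section 6 settles SEP0. Section 7 gives concluding comments.

## 2. A surrogate constraint for the Chvátal closure

A *Chvátal-Gomory (CG) cut* of a polytope $Z$ is an inequality $cx\le c_0$ with integer data such that $cx<c_0+1$ on $Z$. The *Chvátal closure* $Z'$ consists of the points of $Z$ that satisfy all CG cuts [9]. Its $t$-th iterate is $Z^{(t)}$. The closure is monotone under inclusion, and $F'=Z'\cap F$ for every face $F$ of a rational polytope $Z$ [24, Section 23.1].

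Fix positive integers $R$ and $\Delta$ such that

- $\|Ax-b\|_1\le R$ for all $x\in X$;
- every subdeterminant of the matrix formed by the rows of $A$ and $D$ has absolute value at most $\Delta$.

Such numbers can be computed in polynomial time by Cramer's rule and Hadamard's inequality.

Call $w$ *$\epsilon$-dense* if every $u\in\mathbb R^m$ can be written as

$$u=\lambda w-z+e,\qquad \lambda\in\mathbb R,\quad z\in\mathbb Z^m,\quad \|e\|_\infty\le\epsilon. \tag{4}$$

Thus the multiples of $w$ approximate every multiplier vector modulo 1. A *relation* of $w$ is a nonzero integer vector orthogonal to $w$.

**Lemma 1.**

(a) *For every integer $M\ge2$, the vector $w=(1,M,\dots,M^{m-1})$ is $(1/M)$-dense.*

(b) *A nonzero $w\in\mathbb Z^m$ with no relation of Euclidean length less than $L$ is $(m/L)$-dense.*

**Proof:** (a) Let $\beta_i$ be the first base-$M$ digit of the fractional part of $u_i$, and put $\lambda=\sum_i\beta_iM^{-i}$. The fractional parts of $u_i$ and $\lambda M^{i-1}$ both lie in $[\beta_i/M,(\beta_i+1)/M)$.

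(b) The case $m=1$ is trivial. Otherwise, project $\mathbb Z^m$ orthogonally onto $w^\perp$. The image is a lattice whose dual is $\mathbb Z^m\cap w^\perp$. By Banaszczyk's transference theorem [2], the covering radius of a lattice times the length of a shortest nonzero dual vector is at most the dimension. Hence some $z\in\mathbb Z^m$ makes the projection $e$ of $u+z$ no longer than $m/L$. This is (4). □

The next lemma concerns the combination of a surrogate constraint with a Lagrangian term, a device that goes back to [16, 19]. It says that when a dense surrogate is retained, the Lagrange multipliers can be made *integer* at little cost.

**Lemma 2.** *Let $w$ be $\epsilon$-dense, and let $Y$ be a polytope on which $\|Ay-\bar b\|_1\le R$. Suppose that the linear program $\nu=\max\{cy:y\in Y,\ Ay=\bar b\}$ is feasible. Then there is a $z\in\mathbb Z^m$ such that*

$$cy+z(Ay-\bar b)\le\nu+\epsilon R\quad\text{for all } y\in Y \text{ with } w(Ay-\bar b)=0.$$

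**Proof:** Linear programming duality gives a $u$ with $cy-u(Ay-\bar b)\le\nu$ on $Y$. Write $u$ as in (4). If $w(Ay-\bar b)=0$, then $z(Ay-\bar b)=(e-u)(Ay-\bar b)$. Finally, $e(Ay-\bar b)\le\epsilon R$. □

**Theorem 1.** *Let $w$ be $\epsilon$-dense, where $2\epsilon R\Delta<1$. Then the polytopes in (1) satisfy*

$$K(w)^{(t)}=P^{(t)}\qquad\forall t\ge1.$$

*Moreover, if $P\ne\emptyset$, then for every CG cut $cx\le c_0$ of $P$ there is a $z\in\mathbb Z^m$ such that*

$$(c+zA)x\le c_0+zb \tag{5}$$

*is a CG cut of $K(w)$. In particular, these conclusions hold for*

$$w=(1,M,\dots,M^{m-1}),\qquad M=2R\Delta+1. \tag{6}$$

**Proof:** Write $K=K(w)$. It suffices to treat $t=1$. Since $P\subseteq K$, we have $P'\subseteq K'$.

We first show that $K'\subseteq P$. Let $\bar x\in K\setminus P$ and put $\bar r=A\bar x-b\ne0$. Choose $\epsilon'>\epsilon$ with $(\epsilon+\epsilon')R<1$, and apply (4) to $u=-\epsilon'\operatorname{sign}(\bar r)$. For $x\in K$,

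$$z(Ax-b)=(e-u)(Ax-b)\le(\epsilon+\epsilon')R<1.$$

So $zAx\le zb$ is a CG cut of $K$. It deletes $\bar x$, because $z\bar r\ge(\epsilon'-\epsilon)\|\bar r\|_1>0$. This proves $K'\subseteq P$ and settles the case $P=\emptyset$.

Now let $P\neq\emptyset$, and let $cx\le c_0$ be a CG cut of $P$. The value $\nu=\max_P cx$ is attained at a vertex, so it has denominator at most $\Delta$. Since $\nu<c_0+1$, we get $\nu\le c_0+1-1/\Delta$. Lemma 2, with $Y=X$ and $\bar b=b$, gives an integer $z$ such that

$$cx+z(Ax-b)\le c_0+1-1/\Delta+\epsilon R<c_0+1\qquad\forall x\in K.$$

Thus (5) is a CG cut of $K$. Every point of $K'$ satisfies both (5) and $Ax=b$, and therefore satisfies $cx\le c_0$. Hence $K'\subseteq P'$. The last assertion follows from Lemma 1(a). □

*Remark 1 (Form of the cuts).* For the polytope (2), duality gives

$$\max_{x\in Q}cx=\min_{u_0\ge0}\Big\{u_0a_0+\sum_iu_i\Big\},\qquad u_i\equiv\max\Big\{0,\max_{j\in N_i}(c_j-u_0a_j)\Big\}. \tag{7}$$

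If $cx\le c_0$ is a CG cut, the minimizing multipliers give an S-K cut with coefficients at least $c_j$ and right-hand side at most $c_0$. Hence the S-K cuts define $Q'$.

On a nonempty face $\{x\in Q:ax=a_0\}$, formula (7) holds with $u_0$ unrestricted in sign. Adding an integer multiple of $ax=a_0$ to the cut makes $u_0$ nonnegative. So every CG cut of this face is matched by an S-K cut whose violation is at least as large at each point of the face. Consequently, for zero-one and multiple choice problems, $P'$ is obtained from $K(w)$ by adding the cuts (3) of the single constraint $wAx\le wb$. The signs of the coefficients play no role in this argument.

*Example 1.* Take the zero-one system

$$x_1+x_2+x_4=1,\qquad x_2+x_3+x_5=1,\qquad x_1+x_3+x_6=1.$$

The cut $x_1+x_2+x_3\le1$ comes from the multipliers $(0.5,0.5,0.5)$. The base $M=10$ is smaller than (6) requires, but it displays the mechanism. The surrogate is

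$$101x_1+11x_2+110x_3+x_4+10x_5+100x_6=111.$$

Store the three multipliers in the digits of $u_0=0.555$, and set the other $u_i$ to zero. Then (3) reads

$$56x_1+6x_2+61x_3+5x_5+55x_6\le61.$$

This is $x_1+x_2+x_3\le1$ plus 5 times the second equation and 55 times the third, as in (5).

*Remark 2 (Random multipliers).* Put $L=2mR\Delta+1$ and choose $w$ uniformly from $\{1,\dots,W\}^m$. A given nonzero integer vector is a relation with probability at most $1/W$. By Lemma 1(b), the conclusion of Theorem 1 holds with probability at least $1-(2L+1)^m/W$. Thus nearly all sufficiently large surrogates preserve the closure.

*Remark 3 (Inequalities).* A system $Ax\le b$ with integer data is covered after bounded integer slack variables are added, since the map $x\mapsto(x,b-Ax)$ carries closures to closures. The slacks cannot be omitted. In general, no single inequality has even the same zero-one solutions as a system.

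## 3. Extension to split cuts

A *split* is a set $\{x:\pi_0<\pi x<\pi_0+1\}$ with $\pi,\pi_0$ integer. A point *survives* this split in $Z$ if it is a convex combination of points of $Z$ outside the split. The points that survive every split form the *split closure* $S(Z)$. This operator is monotone and satisfies $S(Z)\subseteq Z'$. Split cuts are equivalent to mixed integer rounding cuts [23].

**Theorem 2.** *Let $q\ge2$ be an integer, and let $w$ be $\epsilon$-dense, where $q\epsilon R\Delta<1$. Then $S(K(w))$ and $S(P)$ contain the same points of $\frac1q\mathbb Z^n$.*

**Proof:** Write $K=K(w)$. Clearly $S(P)\subseteq S(K)$. Let $\hat x\in S(K)$ with $q\hat x$ integer. By Theorem 1, $\hat x\in P$. Suppose that $\hat x$ does not survive the split $(\pi,\pi_0)$ in $P$. Then $f\equiv\pi\hat x-\pi_0$ lies in $(0,1)$ and is a multiple of $1/q$. Define

$$Y\equiv\{y: Dy\le fd,\ \ D(\hat x-y)\le(1-f)d\}.$$

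We use a standard survival test (cf. [4]). For $Z=P$ or $Z=K$, the point $\hat x$ survives exactly when $\hat x=fx^1+(1-f)x^0$ for some $x^0,x^1\in Z$ with $\pi x^1\ge\pi_0+1$. Indeed, these conditions force $\pi x^0\le\pi_0$. Conversely, a segment through $\hat x$ that crosses the split can be shortened to end on its boundary. With $y=fx^1$, the test becomes

$$\text{some } y\in Y \text{ satisfies } y/f\in Z \text{ and } \pi y\ge f(\pi_0+1). \tag{8}$$

Therefore $\nu\equiv\max\{\pi y:y\in Y,\ Ay=fb\}<f(\pi_0+1)$. This program has the feasible point $f\hat x$. Its rows are, up to sign, rows of $A$ and $D$, and its right-hand sides are multiples of $1/q$. Cramer's rule gives

$$\nu\le f(\pi_0+1)-\frac1{q\Delta}.$$

Since $Y\subseteq fX$, Lemma 2 applies with $\bar b=fb$. With the resulting $z$, put $\pi^*=\pi+zA$ and $\pi_0^*=\pi_0+zb$. Then $\pi^*\hat x-\pi_0^*=f$, so the new split has the same set $Y$. Every $y\in Y$ with $y/f\in K$ satisfies

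$$\pi^*y\le\nu+\epsilon R+fzb<f(\pi_0^*+1).$$

By (8), $\hat x$ does not survive $(\pi^*,\pi_0^*)$ in $K$, a contradiction. □

The multipliers need only $O(m\log(qR\Delta))$ bits. The dependence on $q$ cannot be removed, as the next example shows.

*Example 2.* Let $T$ be the triangle with vertices $(0,0)$, $(0,1)$ and $(1,\frac12)$. In the variables $(x_1,y_1,r_1,x_2,y_2,r_2)$, define $X$ by

$$(x_i,\ y_i-r_i/2)\in T,\qquad |r_i|\le1\qquad(i=1,2),$$

and take the equations $r_1=r_2=0$. Splits on $y_1$ and $y_2$ show that $x_1=x_2=0$ on $S(P)$. We claim that $S(K(w))\ne S(P)$ for every integer $w$.

We may assume that $w$ is nonzero and primitive and, by symmetry, that $w_2$ is odd. Put $\theta=1/(2\|w\|_\infty)$ and

$$g=\theta\,(0,w_2,2w_2,0,-w_1,-2w_1),\quad p=(1,\tfrac12,0,0,\tfrac12,0),\quad \hat x=(\theta,\tfrac12,0,0,\tfrac12,0).$$

Then $P\pm g\subseteq K(w)$. Also, $\hat x$ lies between $p$ and the average of the four integer points of $P$. We check that $\hat x$ survives any split $(\pi,\pi_0)$ in $K(w)$.

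This is clear if $p$ survives. So assume that $\pi p=\pi_0+\frac12$. We may also assume that the coefficient of $y_2$ is zero, since otherwise moving $y_2$ to 0 and to 1 shows that $p$ survives. Consider the copy of $T$ with apex $p$.

If a base vertex has a $\pi$-value outside $\{\pi_0,\pi_0+1\}$, then the point two thirds of the way from it to $p$ lies outside the split. Since $\theta\le\frac12$, this point and the two base vertices have $\hat x$ in their convex hull.

Otherwise, the coefficients of $x_1$ and $y_1$ are $0$ and $\pm1$. Then $\pi\hat x=\pi_0+\frac12$, and $|\pi g|\ge\theta$ because $w_2$ is odd. Moving $y_1$ by $\pm(1-\theta)/2$ and adding $\pm g$, with suitable signs, gives two points of $K(w)$ outside the split with midpoint $\hat x$.

## 4. Size of the surrogate multipliers

Let $X=[0,1]^n$ and $P\neq\emptyset$. Suppose that every column of $A$ has $\ell_1$-norm at most $\alpha+1$, where $\alpha\ge2$. We may take $R=n(\alpha+1)$ and $\Delta=(\alpha+1)^m$. The multipliers (6) then have

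$$O(m^2\log\alpha+m\log n) \tag{9}$$

bits. The base $M=R+1$ already preserves the integer points, and it needs only $O(m\log(n\alpha))$ bits. We now show that the quadratic term in (9) is necessary, however the multipliers are chosen.

**Theorem 3.** *For all integers $k,\alpha\ge2$ there is a feasible system of $m=2k$ equations in $O(\alpha k^2)$ zero-one variables, with columns of $\ell_1$-norm at most $\alpha+1$, such that every $w\in\mathbb Z^m$ with $K(w)'=P'$ satisfies*

$$\|w\|_\infty\ge\frac1k\Big(\frac{\alpha^{k-1}}2\Big)^{k-1}.$$

*For $k\ge4$, the least possible bit length of $\|w\|_\infty$ for this system is therefore $\Theta(m^2\log\alpha)$.*

**Proof:** Define a block $B\xi=b$, with rows numbered $0,\dots,2k-1$, by

$$\begin{aligned}
y_1+y_{k+1}+\sigma_0&=1,\\
y_{l+1}-\alpha y_l+\sigma_l&=0&&(1\le l\le k),\\
s_l-s_l'&=0&&(k<l\le2k-1).
\end{aligned} \tag{10}$$

Here each $\sigma_l$ stands for the sum of a separate group of $\alpha+1$ variables, and $\xi$ lists all the variables. Let $I=\{k,\dots,2k-1\}$. For $i\in I$, obtain $B_i$ from $B$ by interchanging rows $k$ and $i$. Our system has the matrix $A=(B_k\ \cdots\ B_{2k-1})$ and the right-hand side $b$.

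Suppose that $K(w)'=P'$. We shall prove that for every $i\in I$ there is a vector $v\in\mathbb Rw+\mathbb Z^m$ with

$$\sum_{l\in I\setminus\{i\}}|v_l|<v_i<\alpha^{1-k}. \tag{11}$$

After renumbering the rows, it suffices to treat the block $B_k=B$. Set the variables of all other blocks to zero. This gives faces $P_B$ of $P$ and $K_B$ of $K(w)$, and so $K_B'=P_B'$.

*Step 1 (The block).* On $P_B$ we have $y_{k+1}\le\alpha^ky_1\le\alpha^k(1-y_{k+1})$. Hence

$$y_{k+1}\le\mu\equiv\frac{\alpha^k}{\alpha^k+1},$$

and $y_{k+1}\le0$ is a CG cut. The value $\mu$ is attained at the point $p$ with $y_l=\alpha^{l-1}/(\alpha^k+1)$ and all other variables zero.

Let $V$ be the set of binary points of $P_B$. It affinely spans $H\equiv\{\xi:B\xi=b,\ y_{k+1}=0\}$, for the following reasons. Its projection onto $(y_1,\dots,y_k)$ consists of the $k+1$ nonincreasing binary vectors, which are affinely independent. Each pair $s_l=s_l'$ can be 0 or 1. Each $\sigma_l$ takes a value in $\{1,\dots,\alpha\}$ at some point of $V$, so exchanges within its group give all directions with zero group sum.

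*Step 2 (A cut that the surrogate must produce).* Let $\hat\xi$ be the average of the points of $V\cup\{p\}$. It lies in $K_B$ but not in $P_B'$. So it violates a CG cut $c\xi\le c_0$ of $K_B$. The function $c\xi-c_0$ takes nonpositive integer values on $V$ and is less than 1 at $p$. It must therefore vanish on $V$ and be positive at $p$. By Step 1,

$$c\xi-c_0=\kappa\,y_{k+1}+z(B\xi-b)$$

identically, for some $\kappa$ and $z$. Every unit vector is a column of $B$, so $z$ is integer, and hence so is $\kappa$. Since $0<\kappa\mu<1$ and $\mu>\frac12$, we have $\kappa=1$.

*Step 3 (Its multipliers).* By duality, there is a $\lambda$ such that $v\equiv\lambda w-z$ satisfies

$$y_{k+1}-v(B\xi-b)<1$$

on the whole unit cube. Set all $\sigma_l$ to zero, and maximize the left-hand side over $y_1,\dots,y_k$ and the $s_l,s_l'$. Put

$$E\equiv\sum_{l=1}^k\max\{0,\alpha v_l-v_{l-1}\}+\sum_{l>k}|v_l|.$$

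The choice $y_{k+1}=0$ gives $v_0+E<1$. The choice $y_{k+1}=1$ gives $E<v_k$, which implies the first inequality of (11). Furthermore,

$$\alpha^kv_k-v_0=\sum_{l=1}^k\alpha^{l-1}(\alpha v_l-v_{l-1})\le\alpha^{k-1}E<\alpha^{k-1}v_k.$$

Thus $(\alpha-1)\alpha^{k-1}v_k<v_0<1$, and (11) follows.

*Step 4 (Counting).* Put $L=\lfloor\alpha^{k-1}/2\rfloor$. Suppose that $w$ has a relation $g$ supported on $I$ with $\|g\|_\infty\le L$. Choose $i$ with $|g_i|$ largest, and take $v$ from (11). Since $g$ is a relation, $\sum_lg_lv_l$ is an integer. But (11) gives

$$0<\Big|\sum_lg_lv_l\Big|<2|g_i|v_i<1,$$

a contradiction.

It follows that the $(L+1)^k$ integers $\sum_{l\in I}g_lw_l$, with $g\in\{0,\dots,L\}^I$, are distinct. They lie in an interval of length at most $kL\|w\|_\infty$. Hence

$$k\|w\|_\infty\ge\frac{(L+1)^k-1}{L}\ge(L+1)^{k-1},$$

which proves the lower bound. The upper bound is (9). □

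*Remark 4.* In this system every $w_l$ is itself a coefficient of the surrogate, so cancellation does not help. On the other hand, the proof that $K(w)'\subseteq P$ in Theorem 1 used only $2\epsilon R<1$. The short base $M=2R+1$ therefore always gives $P^{(t+1)}\subseteq K(w)^{(t+1)}\subseteq P^{(t)}$. The additional digits in (6) save just this one round.

## 5. The separation problem for a single knapsack constraint

A point of $Q$ violates any S-K cut by less than 1. We show that even a violation close to this limit is hard to detect. This remains so if the separation routine may return any cut of bounded split rank.

We use the following theorem of Cheng and Wan [8]; see also Austrin and Khot [1]. *For every prime $q$ and constant $\gamma\ge1$, given a linear code over $\mathbb F_q$ by a generator matrix and a positive integer $k$, it is NP-hard to distinguish minimum distance at most $k$ from minimum distance greater than $\gamma k$.* Coding problems were used for the hardness of cut separation in [6, 14]. The encoding of many choices in one multiplier has a precedent in the work of Lagarias [21] on simultaneous approximation.

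**Theorem 4.** *Fix an integer $t\ge1$ and a number $\rho\in(0,1)$. Given a zero-one knapsack relaxation $Q$ as in (2), with data in binary, and a rational point $\hat x\in Q$, it is NP-hard to distinguish between the following cases:*

(i) *$\hat x$ violates some S-K cut by at least $1-\rho$;*

(ii) *$\hat x$ belongs to the $t$-th split closure $S^t(Q)$.*

**Proof:** Fix a prime $q\ge\max\{5,2/\rho\}$ and put $\gamma=3q^2t^2$. Take an instance of the coding problem whose generator matrix has $m_0$ independent rows and no zero column. Let $G$ be the block diagonal matrix with $m_0$ copies of it, and let $g$ be the column vector whose $i$-th block is the $i$-th unit vector.

The minimum distance is unchanged. If it is at most $k$, then there is an integer row vector $v$ such that

$$vG \bmod q \text{ has at most } k \text{ nonzero entries},\qquad vg\equiv-1\pmod q. \tag{12}$$

To obtain $v$, take the coefficient vector of a short codeword, place it in a block $i$ for which its $i$-th entry is nonzero, and rescale.

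Regard $G$ as an $m\times h$ matrix with entries in $\{0,\dots,q-1\}$. Set

$$\delta=\frac1{qk},\qquad\eta=\frac\delta t,\qquad\ell=\frac{3q}\eta,\qquad T=4h+\frac{2\ell}\eta.$$

Then $T$ is an even integer and $t\ell=\gamma k\le T/2$. Introduce variables $x_1,\dots,x_h$ and, for each row $i$, a group $J_i$ of $T$ further variables. Let $P$ be the subset of the unit cube defined by the system $Ax=b$ below:

$$\sum_{j=1}^hG_{ij}x_j+q\sum_{j\in J_i}x_j=g_i+\frac{qT}2\qquad(1\le i\le m). \tag{13}$$

Put $\hat x_j=\delta$ for $j\le h$, and give the variables of each group the common value determined by (13). This value is within $h/T\le\frac14$ of $\frac12$. Hence $\hat x\in P$, and $\delta\le\hat x_j\le1-\delta$ for all $j$.

Take $w$ from (6), and define $Q$ by $a=wA$ and $a_0=wb$. Every column $A_j$ is nonzero and satisfies $0\le A_j\le b$, so $0<a_j\le a_0$. The construction takes polynomial time.

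*Small minimum distance.* With $v$ from (12), the inequality $\lfloor vA/q\rfloor x\le\lfloor vb/q\rfloor$ is a CG cut of $P$. Rounding lowers its right-hand side by $1-1/q$. It lowers the left-hand side at $\hat x$ by at most $k\delta=1/q$. The violation is thus at least $1-2/q\ge1-\rho$. The corresponding cut (5) of $K(w)$ has the same violation, and Remark 1 gives case (i).

*Large minimum distance.* For $0\le s\le t$, let $Z_s$ be the set of $x\in P$ for which some index set $F$ satisfies

$$|F|\le s\ell,\qquad x_j\in\{0,1\}\ \ (j\in F),\qquad|x_j-\hat x_j|\le s\eta\ \ (j\notin F). \tag{14}$$

Since $t\eta=\delta$, conditions (14) imply $0\le x\le1$. We claim that for $s<t$ and any split $(\pi,\pi_0)$, every $x\in Z_s$ is a convex combination of points of $Z_{s+1}$ outside the split. Downward induction then gives $Z_s\subseteq S^{t-s}(P)$. In particular $\hat x\in S^t(P)\subseteq S^t(Q)$, which is case (ii).

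Since $Z_s\subseteq Z_{s+1}$, we may assume that $x$ lies in the split. Let $F$ be as in (14). By duality,

$$\max\{\pi y:Ay=0,\ y_F=0,\ \|y\|_\infty\le\eta\}=\eta\min_u\sum_{j\notin F}|\pi_j-uA_j|.$$

If this value is at least 1, the two points $x\pm y$ prove the claim. Otherwise there is a $u$ with

$$\sum_{j\notin F}|\pi_j-uA_j|<1/\eta. \tag{15}$$

Let $v_i$ be an integer nearest to $qu_i$. Each of the at least $T/2$ indices $j\in J_i\setminus F$ contributes $|\pi_j-qu_i|\ge|qu_i-v_i|$ to (15). Therefore

$$\sum_i|qu_i-v_i|<\frac2{\eta T}.$$

Replace $u$ by $v/q$ in (15). Each term belonging to a group at most doubles. Each of the at most $h$ other terms grows by at most $2/(\eta T)$. So the new sum is less than $3/\eta$. Its nonzero terms are at least $1/q$, and hence the set

$$E\equiv\{j\notin F:\pi_j\ne vA_j/q\}$$

has at most $\ell$ elements.

The codeword $vG \bmod q$ is supported in $F\cup E$, which has at most $t\ell=\gamma k$ elements. It is therefore zero. The rows of $G$ are independent over $\mathbb F_q$, so $z\equiv v/q$ is integer. Thus $\pi-zA$ is an integer vector supported in $F\cup E$.

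Round each $x_j$, $j\in E$, randomly to 0 or 1, preserving its mean. Each left-hand side of (13) changes by at most $q\ell$. Restore equation $i$ by changing all variables of $J_i\setminus(F\cup E)$ equally. There are at least $T/2$ of them, so each moves by at most $2\ell/T\le\eta$.

The resulting point $\tilde x$ lies in $Z_{s+1}$, with index set $F\cup E$. Its mean is $x$, because the corrections are linear in the rounding errors. Finally, $\pi\tilde x=zb+(\pi-zA)\tilde x$ is an integer, so $\tilde x$ lies outside the split. This proves the claim. □

**Corollary 5.** *Deciding whether a point of a zero-one knapsack relaxation $Q$ violates an S-K cut is NP-complete. For fixed $t$, separation is NP-hard for every family of inequalities that contains the S-K cuts and is valid for $S^t(Q)$.*

**Proof:** Hardness follows from Theorem 4. Membership in NP follows from Remark 1 and the corresponding fact for CG cuts of any rational polytope [14, 24]. □

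The corollary covers the split cuts derived from one row and its bounds. It also covers any fixed number of rounds of the recursive cut generation suggested in the conclusion of [17]. In view of the pseudopolynomial algorithm of [22], large coefficients are unavoidable in Theorem 4 unless P = NP.

## 6. Separation with a prescribed right-hand side

The problem posed in [17] fixes the right-hand side of the cut. Given $\hat x\in Q$, an integer $r\ge0$ and a rational $\tau\in(0,1)$, it reads

$$\begin{aligned}
\text{SEP0: Maximize}\quad&\sum_i\sum_{j\in N_i}\lfloor u_0a_j+u_i\rfloor\hat x_j\\
\text{subject to}\quad&u_0a_0+\sum_iu_i=r+1-\tau,\qquad u\ge0.
\end{aligned}$$

In [17] the sets $N_i$ are singletons, and $r$ is the largest number of items in the support of $\hat x$ that fit together in the knapsack. In particular $r\le n$. Theorem 4 does not control the right-hand side, so this problem needs a separate argument.

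The decomposition in part (b) below, into an enumeration of $u_0$ followed by a knapsack problem, is that of [22] in the zero-one case. The scaling in part (c) is a standard device for packing problems. See [15] for approximations of their Chvátal closures.

**Theorem 6.**

(a) *For every fixed rational $\tau\in(0,1)$, SEP0 is NP-hard, even with singleton sets and the choice of $r$ made in [17].*

(b) *For $\delta\in(0,1)$, SEP0 can be solved within a factor $1-\delta$ in time polynomial in the input size, $r$ and $1/\delta$.*

(c) *In time polynomial in the input size and $1/\delta$, one can either find an S-K cut violated by $\hat x\in Q$ or conclude that $(1-\delta)\hat x\in Q'$.*

**Proof:** By (7), the optimal value of SEP0 is the maximum of $c\hat x$ over the integer vectors $c\ge0$ with

$$\max_{x\in Q}cx\le r+1-\tau. \tag{16}$$

Here we use the fact that any unused part of the right-hand side can be added to some $u_i$. Every unit vector lies in $Q$, so (16) implies $c_j\le r$.

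(a) Take a knapsack instance with $s$ items, positive integer weights $\omega_j\le C$, positive profits $p_j$ and capacity $C$. Scale the weights and capacity so that $W=C/(1-\tau)$ is an integer. Put $r=2s$ and $a_0=rW$. Create

- $r+1$ *base items* of size $W$, each with $\hat x$-value $\frac12$;
- for each $j$, an item of size $2W-\omega_j>W$, with $\hat x_j=p_j/(4r\sum_lp_l)$.

Then $\hat x\in Q$, and $r$ is the largest number of items that fit together.

Let $c$ satisfy (16). Any $r$ base items fit, so their coefficients sum to at most $r$. Hence the sum of all base coefficients is at most $r$ unless each equals 1. The remaining items contribute at most $\frac14$ to $c\hat x$. The all-ones vector satisfies (16), so an optimal $c$ has all base coefficients equal to 1.

Item $j$ fits together with $r-2$ base items, and therefore $c_j\le2$. Let $U=\{j:c_j=2\}$. The linear program in (16) takes all of $U$ and fills the remaining capacity with base items. Its value is

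$$r+\frac1W\sum_{j\in U}\omega_j.$$

Thus (16) holds exactly when $\sum_{j\in U}\omega_j\le C$. An optimal $c$ equals 1 outside $U$, and $U$ solves the given knapsack instance.

(b) For an optimal $c$, the minimum in (7) is attained at zero or at a breakpoint. So we may restrict $u_0$ to

$$0,\qquad \frac\beta{a_j},\qquad\frac\beta{|a_j-a_l|}\qquad(\beta=1,\dots,r,\ \ a_j\ne a_l). \tag{17}$$

Given $u_0$ with $u_0a_0\le r+1-\tau$, we may restrict $u_i$ to zero and the nonnegative numbers $\beta-u_0a_j$, where $j\in N_i$ and $\beta=1,\dots,r$. Choosing one such value for each $i$, within the budget $r+1-\tau-u_0a_0$, is a multiple choice knapsack problem.

The usual profit scaling solves this problem within a factor $1-\delta$. Discard the choices that exceed the budget by themselves, and let $p_{\max}$ be the largest remaining profit. If it is positive, round all profits down to multiples of $\delta p_{\max}/n$. Then compute the least cost of each total profit by dynamic programming. The loss is at most $\delta p_{\max}$, and the optimum is at least $p_{\max}$.

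(c) An S-K cut $cx\le r$ has $c\hat x<r+1$. If $r+1\ge1/\delta$, it is therefore satisfied by $(1-\delta)\hat x$. For each smaller $r$, apply (b) with $\tau=1/(a_0+1)$. No cut is lost by this choice of $\tau$, since by (17) the value in (7) has denominator at most $a_0$. If some run returns a value greater than $r$, it yields a violated cut. Otherwise $(1-\delta)c\hat x\le r$ for all these cuts as well. □

## 7. Conclusion

For a bounded pure integer program in equation form, nothing in the Chvátal hierarchy is lost by passing to one suitable surrogate constraint. The $m$ multipliers of a cut are stored in the digits of a single multiplier, and Theorem 3 determines the order of the number of digits required in the worst case. Since these numbers are large, the result describes the structure of single-row cuts and is not proposed as a practical reformulation.

The same fact explains the difficulty met in [17]. The S-K cuts of one row can express the whole closure of a zero-one system of equations, and their exact separation is NP-complete. Cuts whose violation is a fixed fraction of their right-hand side can nevertheless be detected efficiently. It remains open whether the second Chvátal closure of a knapsack constraint, like the first, can be separated in pseudopolynomial time.
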